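# Linear, Quadratic or Cubic: Decoder Regularity and the Latent Dimension of Exact Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Oscillator Networks (CONs) predict a mechanical system by encoding its configuration, evolving oscillators with a constant mass matrix, and decoding their positions. We ask how many oscillators are needed to predict a smooth system with $d$ degrees of freedom exactly, with a smooth encoder, on a finite horizon and a bounded set of initial states. For an unactuated system with generic inertia, the answer is (i) $\Theta(d)$ for Lipschitz decoders, (ii) $\Theta(d^2)$ for every decoder class from $C^1$ to $C^{1,1/2}$, and (iii) $\Theta(d^3)$ for decoders that are $C^{1,\alpha}$ with $\alpha>1/2$, smooth, or made of finitely many smooth pieces, as ReLU networks are. In case (iii), the minimum lies between $d^3/22$ and $(1+o(1))d^3/6$. If the system is fully actuated and its inertia is not constant, no number of oscillators suffices in case (iii), even for constant inputs. We also bound the uniform prediction error in terms of the decoder's first two derivatives. Finally, we show that the unactuated $d$-link pendulum jumps from $\Theta(d)$ to $\Theta(d^2)$ oscillators at the same exponent $1/2$.

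## 1 Introduction

A latent model is most useful for control when it is both structured and small. Stölzle and Della Santina [1] obtain structure from CONs, which have kinetic and potential energies and are globally input-to-state stable. They list a low latent dimension among their requirements and train networks of at most a few dozen oscillators on pendula and soft robots. Later work retains their pipeline [2]. The configuration is encoded, the velocity is pushed forward by the encoder's Jacobian, and the latent positions are decoded.

A robot's inertia depends on its configuration, while the mass matrix of a CON is constant. A change of coordinates can make the inertia constant only if its Riemann curvature vanishes [3, 4]. Additional oscillators and a nonlinear decoder might compensate, but existing results do not say at what cost. Approximation theorems for neural oscillators give sufficient conditions and upper bounds [5, 6]. Lower bounds for autoencoders with nonlinear decoders are of the order of the intrinsic dimension of the data [7, 8]. Recent impossibility theorems for controlled systems concern linear latent dynamics with an invariant space of observables [9, 10]. None of these settles the question for a CON, whose rollout is nonlinear and may leave the image of the encoder.

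We determine the order of the least number of oscillators needed for exact prediction. The table assumes a smooth system and encoder, bounded initial states, constant inputs and a finite horizon.

| System | Lipschitz decoder | $C^1$ to $C^{1,1/2}$ | $C^{1,\alpha}$ with $\alpha>\frac12$, smooth, or piecewise smooth |
|---|---|---|---|
| Unactuated, generic inertia | $\Theta(d)$ | $\Theta(d^2)$ | $\Theta(d^3)$ |
| Fully actuated, generic inertia | $\Theta(d)$ | $\Theta(d^2)$ | impossible |
| Unactuated $d$-link pendulum | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d^2)$ |

Our main results are the last column and the location of its threshold. The lower bounds hold for every potential and every damping. They therefore apply to the dissipative systems with one attracting equilibrium for which CONs were designed. By comparison, a second-order latent model with an unrestricted force is exact in dimension $d$.

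The exponent $1/2$ has a simple origin. After a short time $t$, the rollout is within $O(t^2)$ of the encoding of the true configuration. On that scale, a $C^{1,\alpha}$ decoder is affine up to $O(t^{2+2\alpha})$. For $\alpha>1/2$, it cannot correct errors of order $t^3$ by nonlinear means, and we show that correcting them linearly takes of order $d^3$ coordinates. For $\alpha=1/2$, it can manufacture $t^3$ as $(t^2)^{3/2}$.

Several ingredients are classical. Our second-order condition says that the encoder is an affine immersion [11], and the quadratic bound is a dimension count in the Gauss equation, in the spirit of [12]. Parallel control vector fields also appear in mechanical linearization [13]. An oscillator that supplies $t^2$ is used in [5]. The smooth decoder comes from the Malgrange–Mather preparation theorem [14].

## 2 Exact prediction with Coupled Oscillator Networks

**Formulation.** Let $d\ge2$. The plant is

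$$
B(q)\big(\ddot q+\Gamma_q(\dot q,\dot q)\big)+D_{\mathrm p}(q)\,\dot q+\partial_qU(q)=u,\qquad q(0)=x,\quad \dot q(0)=v. \tag{1}
$$

The inertia $B\succ0$, damping $D_{\mathrm p}$ and potential $U$ are smooth on $\mathbb R^d$, and $\Gamma$ collects the Christoffel symbols of $B$. The symbols $\nabla$, $\exp$, $\log$ and $R$ denote the connection, exponential map, its local inverse and the curvature of this metric.

The data are all $(x,v,u,t)$ with $x$ in a closed ball $Q$ about the origin, $|v|\le v_{\max}$, a constant input $u\in\mathcal U$, and $0\le t\le T$. We assume that the solutions exist on $[0,T]$. The plant is *unactuated* if $\mathcal U=\{0\}$, and we then set $m=0$. It is *fully actuated* if $\mathcal U$ is a closed ball about the origin, and we then set $m=d$.

A model with $n$ oscillators is, as in [1],

$$
\begin{gathered}
M_{\mathrm w}\ddot z+D_{\mathrm w}\dot z+K_{\mathrm w}z+\tanh(z+b)=g(u),\\
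z(0)=\Phi(x),\qquad \dot z(0)=D\Phi(x)v,\qquad \hat q(t)=\Psi(z(t)).
\end{gathered}\tag{2}
$$

Here $M_{\mathrm w},D_{\mathrm w},K_{\mathrm w}\succ0$, the input map $g$ is continuous, the encoder $\Phi:\mathbb R^d\to\mathbb R^n$ is smooth, and $\Psi:\mathbb R^n\to\mathbb R^d$ is the decoder. Image observations reduce to this setting when the rendering map is a smooth embedding.

The model is *exact* if $\hat q(t)=q(t)$ for all data. We write $n(\mathcal F)$ for the least $n$ that admits an exact model with $\Psi\in\mathcal F$. The class $C^{1,\alpha}$ consists of maps with locally $\alpha$-Hölder derivative. The class $PC^\infty$ consists of maps that agree at each point with one member of a fixed finite family of smooth maps. It contains networks built from smooth layers and LeakyReLU activations, such as the decoder of [1]. For all classes considered, $n(\mathcal F)\ge d$, since otherwise the image of $\Psi$ has measure zero.

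**Monomials from oscillators.** We use uncoupled oscillators of mass $1/\varepsilon$ and regard their positions as functions of $(x,w,t)$, where $w=tv$. Let $\mathcal I_0$ be the ideal of smooth functions generated by $t^2,tw_1,\dots,tw_d$.

**Lemma 1.** *There are $d$ unforced oscillators with position vector $y$, one further unforced oscillator for each monomial $\mu$ of degree two or three in $(w,t)$, and polynomials $h_\mu$ in the positions, with the following properties.*

1. *The functions $y-(x+w)$ and $h_\mu-\mu$ extend smoothly to all $(x,w,t,\varepsilon)$, vanish at $\varepsilon=0$, and lie in $\mathcal I_0$.*
2. *A quadratic $\mu$ uses only $y$ and its own oscillator. A cubic $\mu$ may also use the oscillators of the quadratic monomials.*

*Proof.* The polynomials are listed in Appendix A.1. ∎

**Upper bounds.** Let $\mathcal G$ be the set of monomials $v_iv_j$ that occur in $\Gamma_q(v,v)$ for some $q$, so $|\mathcal G|\le d(d+1)/2$. Let $\ell\ge0$ count the cubic monomials in $v$ that are divisible by no member of $\mathcal G$.

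**Theorem 1.** *Every plant (1) satisfies*

$$
n(\mathrm{Lip})\le 2d+1+m,\qquad n(C^{1,1/2})\le 2d+1+m+|\mathcal G|.
$$

*Every unactuated plant satisfies*

$$
n(C^\infty)\le\binom{d+4}{3}-2-\ell .
$$

*Proof.* See Appendix A.2. The first two decoders recover the data by dividing by a clock $c\approx t^2$. The third avoids this division through the preparation theorem. ∎

These networks have positive diagonal matrices, so they are input-to-state stable by [1, Theorem 2].

## 3 Lower bounds on the number of oscillators

**Matching conditions.** Fix an interior point $x$ of $Q$, a velocity with $|v|<v_{\max}$, and $u\in\mathcal U$. Let $p$ solve (1) with $p(0)=x$ and $\dot p(0)=v$. Start the model from $(p(-t),\dot p(-t))$ and run it for a short time $t$. The correct prediction is then $x$, whatever $t$ is. Write the final latent position as $\Phi(x)+e(t)$. Appendix B.1 shows that

$$
e(t)=t^2e_2(v,u)+t^3e_3(v,u)+O(t^4).
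$$

For $k\in\{2,3\}$, call $x$ *$k$-matched* if some matrix $P\in\mathbb R^{d\times n}$ satisfies

$$
P\,D\Phi(x)=I,\qquad Pe_j(v,u)=0\quad(2\le j\le k) \tag{3}
$$

for all $(v,u)$ in a nonempty relatively open subset of $\{|v|<v_{\max}\}\times\mathcal U$.

**Lemma 2.** *If $x$ is $k$-matched with matrix $P$, then*

$$
P\big(\Phi(y)-\Phi(x)\big)=\log_xy+O(|y-x|^{k+1}). \tag{4}
$$

*If the plant is fully actuated and $k=3$, then also $\Gamma_x=0$.*

**Lemma 3.** *Suppose the model is exact. If $\Psi\in C^1$, every interior point of $Q$ is 2-matched. If $\Psi\in C^{1,\alpha}$ with $\alpha>1/2$, or $\Psi\in PC^\infty$, all points of a dense open subset of $Q$ are 3-matched.*

*Proofs.* See Appendices B.1 and B.2. ∎

**A low-rank factorization of the distance.** Suppose that all points of an open set are $k$-matched. Condition (4) is a solvable linear system for $P$ whose coefficients are smooth in $x$. On a smaller open set its coefficient matrix has constant rank, and the pseudoinverse gives a smooth solution $P(x)$.

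Let $\sigma(x,y)=\frac12\operatorname{dist}(x,y)^2$ and $\omega=BP$. Since $-\partial_x\sigma=B(x)\log_xy$, on that smaller set we have

$$
-\partial_{x_i}\sigma(x,y)=\sum_{a=1}^n\omega_{ia}(x)\big(\Phi_a(y)-\Phi_a(x)\big)+O(|y-x|^{k+1}). \tag{5}
$$

We now isolate Taylor coefficients that the remainder cannot affect. Let $\mathcal P_{a,b}$ be the complex polynomials of bidegree $(a,b)$ in $(x,y)$. Pieri's rule [15] decomposes this space into irreducible $GL_d$-modules:

$$
\mathcal P_{a,b}\cong\bigoplus_{j=0}^{\min(a,b)}\mathbb S_{(a+b-j,\,j)}. \tag{6}
$$

Let $S\cong\mathbb S_{(k,k-1)}$ be the last summand of $\mathcal P_{k-1,k}$. For a smooth germ at a diagonal point $(x_0,x_0)$, let $\pi$ take the Taylor term of bidegree $(k-1,k)$ and project it onto $S$.

The map $\pi$ annihilates the remainder in (5). Indeed, in the variables $(x,y-x)$, the remainder's term of degree $2k-1$ lies in $\bigoplus_{j\le k-2}\mathcal P_{j,2k-1-j}$. By (6), this module has no summand isomorphic to $S$.

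For a subspace $H\subset\mathcal P_{0,k}$, define

$$
Y_H=\pi(\mathcal P_{k-1,0}\otimes H)\subset S,\qquad \Omega_k(B,x_0)=(\pi\,\partial_{x_i}\sigma)_{i=1}^d\in S^d .
$$

If (5) holds near $x_0$, then $\Omega_k(B,x_0)\in Y_H^d$, where $H$ is spanned by the degree-$k$ Taylor terms of $\Phi_1,\dots,\Phi_n$.

**Lemma 4.** *Let $k=2$, $d\ge9$ and $n_0=\lfloor d^2/9\rfloor$, or let $k=3$, $d\ge3$ and $n_0=\lfloor d^3/22\rfloor$. There is a closed set $X_k\subset S^d$ that contains $Y_H^d$ whenever $\dim H\le n_0$, such that $\Omega_k(B,0)\notin X_k$ for an open dense set of inertia matrices in the $C^\infty(Q)$ topology.*

*Proof.* See Appendix C.1. ∎

We call $B$ *generic* if it satisfies these conditions for each $k$ to which the lemma applies.

**Theorem 2.** *Let $\mathcal F$ be $PC^\infty$, or $C^{1,\alpha}$ with $\alpha>1/2$. For every potential and damping, the following hold.*

1. *If $B$ is generic, then $n(C^1)>d^2/9$ and $n(\mathcal F)>d^3/22$.*
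2. *At any interior point $x_0$ of $Q$, let $\rho(x_0)$ be the rank of the coefficient matrix of $R_{x_0}(\xi,\eta,\eta,\xi)$, with rows and columns indexed by the quadratic monomials in $\xi$ and $\eta$. Then $n(\mathcal F)\ge d+\rho(x_0)$.*
3. *If the plant is fully actuated and $B$ is not constant on $Q$, then $n(\mathcal F)=\infty$.*

*Proof.* **Part 1.** Let $k=2$ and $n\le d^2/9$, or let $k=3$ and $n\le d^3/22$. For the values of $d$ omitted from Lemma 4, we have $n<d$, so no point is matched. Otherwise, continuity gives a neighborhood of the origin on which $\Omega_k(B,\cdot)\notin X_k$. By (5), no nonempty open subset of this neighborhood consists of $k$-matched points. Lemma 3 then excludes an exact model.

**Part 2.** Rank is lower semicontinuous. By Lemma 3, we may therefore move $x_0$ slightly, without decreasing $\rho$, so that (5) holds near it. Equation (5) keeps its form under changes of coordinates. In normal coordinates at $x_0$, the standard expansion [16] is

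$$
\sigma(x,y)=\tfrac12|x-y|^2-\tfrac16R(x,y,y,x)+O\big((|x|+|y|)^5\big).
$$

The matrix $(\partial_x^\beta\partial_y^\gamma\sigma(0,0))_{1\le|\beta|,|\gamma|\le2}$ is thus block diagonal of rank $d+\rho(x_0)$. Each entry takes at most three derivatives of (5), so the remainder does not contribute. Every row is therefore a combination of the $n$ vectors $(\partial^\gamma\Phi_a(0))_\gamma$.

**Part 3.** An exact model would give $\Gamma=0$ on a dense subset of $Q$, by Lemmas 2 and 3. Then $B$ would be constant on $Q$. ∎

The proof is local. It also applies if $\Phi$ is smooth only on a dense open set and exactness is required only for initial configurations in that set. This covers LeakyReLU encoders.

## 4 Approximate prediction

**Error against decoder size.** Fix an encoder and a network. Let $\mathcal E(\Lambda)$ be the infimum of $\sup|\hat q-q|$ over all $C^2$ decoders with $\|D\Psi\|_\infty+\|D^2\Psi\|_\infty\le\Lambda$. The supremum is over the data.

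**Theorem 3.** *As $\Lambda\to\infty$, the following hold with positive constants that depend on the plant, encoder and network.*

1. *If $B$ is generic and $n\le d^2/9$, then $\mathcal E(\Lambda)\ge c\Lambda^{-1}$. For every plant, the first network of Theorem 1 has $\mathcal E(\Lambda)\le C\Lambda^{-1}$.*
2. *If $B$ is generic and $n\le d^3/22$, then $\mathcal E(\Lambda)\ge c\Lambda^{-3}$. The same bound holds for every $n$ if the plant is fully actuated and $B$ is not constant on $Q$. For every plant, the second network of Theorem 1 has $\mathcal E(\Lambda)\le C\Lambda^{-3}$.*

For large $d$, both exponents are therefore attained within the ranges of $n$ to which the lower bounds apply.

*Proof.* The upper bounds are proved in Appendix A.3. For the lower bounds, take $k=2$ and $k=3$ respectively. The proof of Theorem 2 gives an interior point $x$ that is not $k$-matched. Finitely many of the linear equations (3) are then inconsistent, so their residual is at least some $c_0>0$ for every $P$.

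Let $\Psi$ be admissible with error $\delta$, and put $P=D\Psi(\Phi(x))$. Both $\Psi(\Phi(x))$ and $\Psi(\Phi(x)+e(t))$ are within $\delta$ of $x$. Taylor's theorem gives, for small $t$,

$$
|t^2Pe_2+t^3Pe_3|\le2\delta+C\Lambda t^4 .
$$

Applying this at $t$ and $t/2$ bounds both terms separately. Comparing the reconstructions of $x$ and $x+t^2\xi$ for unit vectors $\xi$ likewise gives $t^2|P\,D\Phi(x)-I|\le C(\delta+\Lambda t^4)$. Hence

$$
c_0t^k\le C(\delta+\Lambda t^4).
$$

Choose $t=c_1\Lambda^{-1/(4-k)}$ with $c_1$ small. Then $\delta\ge c\Lambda^{-k/(4-k)}$. ∎

**A bound uniform over all models.** The constant becomes independent of the model if the error includes sensitivities to time and to the initial configuration.

**Theorem 4.** *For every plant with generic $B$ there is $c>0$ such that all models with $n\le d^3/22$ and smooth encoder and decoder satisfy, at $u=0$,*

$$
\sup_{|v|\le v_{\max}}\|\hat q-q\|_{C^5(Q\times[0,T])}\ge c .
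$$

*Proof.* See Appendix C.2. ∎

## 5 An explicit jump for the multi-link pendulum

Consider a planar chain with link lengths $l_i>0$ and point masses $m_i>0$ at the ends of the links. Let $q_i$ be the angle of link $i$ from the downward vertical.

**Corollary 1.** *For the unactuated $d$-link pendulum with any smooth damping, and $\mathcal F$ as in Theorem 2,*

$$
n(C^{1,1/2})\le3d+1,\qquad \frac{d(d+3)}2-1\le n(\mathcal F)\le2(d+1)^2 .
$$

*Proof.* Put $s_j=\sum_{k\ge j}m_k$ and $c_{ij}=l_il_js_{\max(i,j)}$. Then

$$
B_{ij}=c_{ij}\cos(q_i-q_j),\qquad (B\,\Gamma(v,v))_i=\sum_jc_{ij}\sin(q_i-q_j)\,v_j^2 .
$$

Thus $|\mathcal G|=d$ and $\ell=\binom d3$, and Theorem 1 gives the upper bounds.

The mass-weighted positions of the point masses define an isometric immersion into $\mathbb R^{2d}$. At $q=0$, its first derivatives are horizontal and its second derivatives are vertical. The Gauss equation gives

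$$
R(\xi,\eta,\eta,\xi)=\sum_{i\ne j}c_{ij}\big(\xi_i^2\eta_j^2-\xi_i\xi_j\eta_i\eta_j\big).
$$

The mixed monomials contribute rank $d(d-1)/2$. After scaling by the lengths, the squares contribute the matrix with zero diagonal and off-diagonal entries $s_{\max(i,j)}$. Subtracting consecutive rows shows that a kernel vector $a$ satisfies

$$
(s_i-s_{i+1})\sum_{j<i}a_j+s_{i+1}(a_{i+1}-a_i)=0 .
$$

So $a_1$ determines $a$, and this block has rank at least $d-1$. Part 2 of Theorem 2 gives the lower bound. ∎

## 6 Conclusion and Limitations

**Conclusion.** For generic unactuated systems, exact finite-horizon prediction by the architecture of [1] takes $\Theta(d^3)$ oscillators with a smooth or piecewise smooth decoder. Under full actuation with nonconstant inertia, it is impossible with such decoders. In both cases, $O(d^2)$ oscillators suffice at regularity $C^{1,1/2}$, and the exponent $1/2$ cannot be raised.

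**Limitations.** The leading constants $1/22$ and $1/6$ do not match. The cubic lower bound is generic, and we exhibit no named robot that requires cubic dimension. The constructions assume constant inputs and a finite horizon, may use large masses, and say nothing about training. The constants in Theorem 3 depend on the encoder and network. The lower bounds use the initialization and position-only decoding in (2), and they do not conflict with the useful approximate accuracy reported in [1].

## A Appendix on the construction of exact networks

### A.1 Proof of Lemma 1

Consider an oscillator $\varepsilon^{-1}\ddot z+\beta\dot z+\kappa z+\tanh z=0$ with encoder component $\phi$. Denote its position by $z[\phi]$, $z^D[\phi]$ or $z^K[\phi]$ when $(\beta,\kappa)$ is $(1,1)$, $(2,1)$ or $(1,2)$, respectively.

The function $\zeta(s)=z(ts)$ solves

$$
\zeta''=-\varepsilon\big(\beta t\zeta'+t^2(\kappa\zeta+\tanh\zeta)\big),\qquad \zeta(0)=\phi(x),\quad\zeta'(0)=D\phi(x)w .
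$$

Thus $z=\zeta(1)$ is smooth in $(x,w,t,\varepsilon)$, and

$$
z=\phi+D\phi\,w-\varepsilon\int_0^1(1-s)\big(\beta t\zeta'+t^2(\kappa\zeta+\tanh\zeta)\big)\,ds .
$$

The integral lies in $\mathcal I_0$, because $\zeta'=0$ when $(w,t)=0$. At $\varepsilon=0$, it equals

$$
\tfrac12\beta t\,D\phi\,w+\kappa t^2\big(\tfrac12\phi+\tfrac16D\phi\,w\big)+\text{a term independent of }(\beta,\kappa).
$$

For $\phi=1$ and $\gamma=1+\tanh1$, we have $\zeta=1-\varepsilon\gamma t^2s^2/2+O(\varepsilon^2)$ for both values of $\beta$. Substitution gives $z^D[1]-z[1]=\varepsilon^2\gamma t^3/6+O(\varepsilon^3)$.

Set $y_i=z[x_i]$, and define the remaining oscillators and polynomials as follows.

| $\mu$ | New oscillator | $h_\mu$ |
|---|---|---|
| $t^2$ | $z[1]$ | $2(1-z[1])/(\varepsilon\gamma)$ |
| $tw_i$ | $z^D[x_i]$ | $2(y_i-z^D[x_i])/\varepsilon$ |
| $w_iw_j$ | $z[x_ix_j]$ | $y_iy_j-z[x_ix_j]$ |
| $t^3$ | $z^D[1]$ | $6(z^D[1]-z[1])/(\varepsilon^2\gamma)$ |
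| $t^2w_i$ | $z^K[x_i]$ | $\frac32y_ih_{t^2}-3(y_i-z^K[x_i])/\varepsilon$ |
| $tw_iw_j$ | $z^D[x_ix_j]$ | $\frac12(y_ih_{tw_j}+y_jh_{tw_i})-(z[x_ix_j]-z^D[x_ix_j])/\varepsilon$ |
| $w_iw_jw_k$ | $z[x_ix_jx_k]$ | $\frac12(z[x_ix_jx_k]-y_iy_jy_k+y_ih_{w_jw_k}+y_jh_{w_iw_k}+y_kh_{w_iw_j})$ |

By the expansions above, each quotient extends smoothly to $\varepsilon=0$, where $h_\mu=\mu$. If $\mu$ contains $t$, both $\mu$ and $h_\mu$ lie in $\mathcal I_0$. In the other two rows, substituting $z[\phi]\equiv\phi+D\phi\,w$ gives $h_\mu\equiv\mu$ modulo $\mathcal I_0$. ∎

### A.2 Proof of Theorem 1

**Step 1: Recovering the data.** Keep the oscillators for $y$, for $c=h_{t^2}$ and for $a=(h_{tw_i})_i$. In the actuated case, add $d$ oscillators with $\phi=0$, $\beta=\kappa=1$ and forcings $u_i$. Append their positions, multiplied by $2/\varepsilon$, to $a$. This uses $2d+1+m$ oscillators. In the unactuated case, omit $u$ below.

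The functions $c/t^2$ and $a/t^2$ are smooth in $(x,v,u,t,\varepsilon)$. They equal $1$ and $(v,u)$ at $\varepsilon=0$. The initial accelerations show that they have the same values at $t=0$. Put

$$
\nu=a/c,\qquad\theta=t\sqrt{c/t^2}.
$$

As $\varepsilon\to0$, the map $(x,v,u,t)\mapsto(y,\nu,\theta)$ converges in $C^1$ on compact sets to the diffeomorphism $(x+tv,(v,u),t)$. For small $\varepsilon$, it is therefore an embedding near the data set. Every smooth function of the data can then be written as $F(y,\nu,\theta)$ with $F\in C_c^\infty$. On the data set, $\theta=\sqrt c$, and $c=0$ exactly when $t=0$.

**Step 2: Regularity of the division.** For $F\in C_c^\infty$ and $j\in\{2,3\}$, define

$$
G_j(y,a,c)=c^{j/2}F(y,a/c,\sqrt c)\quad(c>0),\qquad G_j=0\quad(c\le0).
$$

Differentiation in $y$, $a$ or $c$ gives a function of the same form with exponent $j/2-1$. The new profiles are $\theta^2F_y$, $F_\nu$ and $\frac j2F-\nu\cdot F_\nu+\frac12\theta F_\theta$. Consequently, $G_j$ has compact support and

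$$
|D^iG_j|\le Cc^{j/2-i}\qquad(c>0,\ i=0,1,2). \tag{7}
$$

So $G_2$ is Lipschitz and $G_3$ is $C^1$. To see that $DG_3$ is $\frac12$-Hölder, take two points at distance $r$ whose larger $c$-coordinate is $\bar c>0$. If $r\ge\bar c/2$, use (7) with $i=1$ at both points. Otherwise, use (7) with $i=2$ along the segment.

**Step 3: The Lipschitz decoder.** The difference $q(t)-y$ is smooth in the data and is $O(t^2)$. It is therefore $\theta^2$ times a smooth function. By Step 1, a decoder $\Psi=y+G_2$ is exact.

**Step 4: The $C^{1,1/2}$ decoder.** Add the oscillators of $h_{w_iw_j}$ for $v_iv_j\in\mathcal G$. The $t^2$-coefficient of $q(t)-y$ is a combination of $1$, $v_i$, $u_i$ and the members of $\mathcal G$, with coefficients smooth in $x$. The $t^2$-coefficients of $c$, $a$ and $h_{w_iw_j}$ are $1$, $(v,u)$ and $v_iv_j$ plus a function affine in $v$.

Hence a combination of these latent functions, with coefficients smooth in $x$, equals $q(t)-y+O(t^3)$. Replacing $x$ by $y=x+O(t)$ in the coefficients gives a smooth $\Psi_0$ with $q(t)-\Psi_0(z(t))=O(t^3)$. By Step 1, a decoder $\Psi=\Psi_0+G_3$ is exact.

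**Step 5: An ideal containing the true correction.** From now on the plant is unactuated. Let $\mathcal I$ be generated by $\mathcal I_0$ and the monomials $w_iw_j$ with $v_iv_j\in\mathcal G$. Use $y$, all quadratic monomials, and the cubic monomials in $\mathcal I$. The number of oscillators is

$$
d+\binom{d+2}2+\binom{d+3}3-\ell=\binom{d+4}3-2-\ell .
$$

Put $\xi(s)=q(ts)$, and let $\chi(s)$ list the generators of $\mathcal I$ with $w$ replaced by $\xi'(s)$. Equation (1) becomes $\xi''=L(\xi)\chi$ for a smooth matrix $L$, with $\xi(0)=x$ and $\xi'(0)=w$. Thus $q(t)=\xi(1)$ extends smoothly to all $(x,w,t)$ near $Q\times\{0\}\times\{0\}$.

Differentiating the generators gives $\chi'=N(\xi,\xi',t)\chi$ with $N$ smooth. So $\chi(s)$ is a smooth matrix times $\chi(0)$. Integrating twice gives $q(t)-x-w\in\mathcal I$, and hence $q(t)-y\in\mathcal I$, componentwise.

**Step 6: A smooth decoder near $t=0$.** We use the following form of the preparation theorem [14].

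> Let $Z$ be a smooth map germ at $p$, and let $\mathfrak a$ be the ideal generated by the components of $Z-Z(p)$. Let $\mathcal M$ be a finitely generated module over the smooth germs at $p$. If $f_1,\dots,f_r\in\mathcal M$ span $\mathcal M/\mathfrak a\mathcal M$ over $\mathbb R$, then every element of $\mathcal M$ equals $\sum_j(\psi_j\circ Z)f_j$ for smooth germs $\psi_j$.

Let $Z(x,w,t)$ be the vector of latent positions, $p=(x_*,0,0)$ with $x_*\in Q$, and $\mathcal M=\mathcal I$. Use $(y,w,t)$ as local coordinates and write $J$ for the ideal $(w,t)$. Let $\tau f$ be the Taylor polynomial of degree three in $(w,t)$ of $f|_{y=x_*}$. By Lemma 1, $\tau h_\mu\to\mu$ as $\varepsilon\to0$, uniformly in $x_*$.

For small $\varepsilon$, the quadratic parts of the $h_\mu$ with $\deg\mu=2$ therefore span all quadratic forms. By Nakayama's lemma these $h_\mu$ generate $J^2$. The ideal $\mathfrak a$ contains $y-x_*$ and every $h_\mu$, so $\mathfrak a\supset(y-x_*)+J^2$.

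Write $f\in\mathcal I$ in terms of the quadratic generators, and expand the coefficients to first order in $(w,t)$ at $y=x_*$. This gives $f\equiv\tau f$ modulo $\mathfrak a\mathcal I$, with $\tau f$ in the span of the quadratic and cubic monomials of $\mathcal I$. For small $\varepsilon$, the $\tau h_\mu$ with $\mu\in\mathcal I$ are a basis of that span. The preparation theorem now gives, near $p$,

$$
q(t)=y+\sum_{\mu\in\mathcal I}\psi_\mu(Z)\,h_\mu .
$$

The right side is a smooth function of $Z$.

**Step 7: Gluing.** Let $\mathcal K$ be the compact set of triples $(x,tv,t)$ arising from the data. By Step 1, $Z$ is injective on $\mathcal K$, so it is a homeomorphism onto its image. Each point of $Z(\mathcal K)$ thus has a neighborhood with a smooth decoder that is exact for all data mapped into that neighborhood. For $t=0$ it comes from Step 6, and for $t>0$ from Step 3. A partition of unity combines these into one exact smooth decoder. ∎

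### A.3 Upper bounds in Theorem 3

Cut off the smooth parts of the decoders in Steps 3 and 4 outside a neighborhood of the reachable set. Replace $G_j$ by $\vartheta(c/\lambda)G_j$, where $\vartheta$ is smooth, vanishes on $(-\infty,1]$, and equals one on $[2,\infty)$. By (7), as $\lambda\to0$ the error is $O(\lambda^{j/2})$ and the first two derivatives are $O(\lambda^{j/2-2})$. This gives error $O(\Lambda^{-1})$ for $j=2$ and $O(\Lambda^{-3})$ for $j=3$. ∎

## B Appendix on the matching conditions

### B.1 Proof of Lemma 2

**Step 1: Expansion of $e$.** Write (2) as $\ddot z=N(z)+A\dot z+M_{\mathrm w}^{-1}g(u)$, with $A$ constant. Set

$$
\varphi=\Phi\circ p,\qquad r=\ddot\varphi-N(\varphi)-A\dot\varphi-M_{\mathrm w}^{-1}g(u).
$$

On $[-t,0]$, the deviation $\eta=z-\varphi$ starts with zero position and velocity and satisfies $\ddot\eta=-r+A\dot\eta+O(|\eta|)$. Therefore

$$
\ddot\eta(s)=-r(0)-s\dot r(0)-(s+t)Ar(0)+O(t^2).
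$$

Since $e(t)=\int_{-t}^0(-s)\ddot\eta(s)\,ds$, we obtain

$$
e_2=-\tfrac12r(0),\qquad e_3=\tfrac13\dot r(0)-\tfrac16Ar(0).
$$

**Step 2: Dependence on the velocity.** The covariant acceleration of $p$ is $F=B^{-1}(u-\partial_qU-D_{\mathrm p}\dot p)$, which is affine in $\dot p$. At time zero,

$$
\begin{aligned}
\ddot\varphi&=\nabla^2\Phi(v,v)+D\Phi\,F,\\
\dddot\varphi&=\nabla^3\Phi(v,v,v)+3\nabla^2\Phi(v,F)+D\Phi\,\nabla_tF .
\end{aligned}
$$

The covariant time derivative $\nabla_tF$ has degree at most two in $v$. So $e_2$ and $e_3$ are polynomials in $v$ with leading parts $-\frac12\nabla^2\Phi(v,v)$ and $\frac13\nabla^3\Phi(v,v,v)$.

A polynomial that vanishes on an open set is zero. Thus (3) implies $P\nabla^j\Phi(v,\dots,v)=0$ for $2\le j\le k$. These are the derivatives of $s\mapsto P\Phi(\exp_xsv)$ at zero. Together with $P\,D\Phi=I$, this proves (4).

**Step 3: Dependence on the input.** Let $u,u'$ range over a small open set on which (3) holds, and put $f=B^{-1}(u-u')$. The corresponding differences of $r(0)$ and $\ddot\varphi(0)$ do not depend on $v$. The part of $e_3(v,u)-e_3(v,u')$ that is linear in $v$ is therefore

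$$
\nabla^2\Phi(v,f)+\tfrac13D\Phi\,\nabla_vf .
$$

By Step 2 and polarization, $P$ annihilates the first term. So $\nabla f=0$ at $x$. Equivalently, the constant covector $u-u'$ has zero covariant derivative there, which reads $\sum_i(u_i-u_i')\Gamma^i_{jl}(x)=0$. The differences $u-u'$ span $\mathbb R^d$, so $\Gamma_x=0$. ∎

### B.2 Proof of Lemma 3

Exactness gives $\Psi\circ\Phi=\mathrm{id}$ on $Q$ and $\Psi(\Phi(x)+e(t))=\Psi(\Phi(x))$. For $\Psi\in C^1$, take $P=D\Psi(\Phi(x))$. Then $P\,D\Phi=I$ and $Pe(t)=o(t^2)$, so $Pe_2=0$. For $\Psi\in C^{1,\alpha}$ with $\alpha>1/2$, we get $Pe(t)=O(t^{2+2\alpha})=o(t^3)$, so also $Pe_3=0$.

Now let $\Psi$ have smooth pieces $\Psi_1,\dots,\Psi_r$, and let $O$ be a nonempty open subset of the interior of $Q$. For each $(x,v,u)$, one piece gives the correct prediction along a sequence $t\downarrow0$. For that piece, Taylor expansion gives

$$
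\Psi_j(\Phi(x))=x,\qquad D\Psi_j(\Phi(x))e_2=D\Psi_j(\Phi(x))e_3=0 .
$$

These conditions define finitely many relatively closed sets that cover $O\times\{|v|<v_{\max}\}\times\mathcal U$. One of them has interior. There we may differentiate the first identity, so $P=D\Psi_j(\Phi(x))$ satisfies (3). Thus $O$ contains a nonempty open set of 3-matched points. ∎

## C Appendix on generic inertia

### C.1 Proof of Lemma 4

Write $N_j=\binom{d+j-1}{j}$ and identify $S^d$ with $\mathcal P_{1,0}\otimes S$. We use the Fischer inner product on polynomials. It is $U(d)$-invariant and makes multiplication by $x_i$ adjoint to $\partial_{x_i}$. The summands of (6) are orthogonal for it.

**Step 1: Varying the inertia.** Let $h(x)[w,w]$ be a real polynomial of bidegree $(2k-2,2)$, regarded as a perturbation of $B$ near the origin. Put $\varrho=|x|+|y|$. For both metrics, the minimizing geodesic from $x$ to $y$ is $x+s(y-x)+O(\varrho^2)$ in $C^1[0,1]$. Since $\sigma$ is the minimum of the kinetic action, testing each geodesic in the other action gives

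$$
\sigma_{B+h}-\sigma_B=\frac12\int_0^1h\big(x+s(y-x)\big)[y-x,y-x]\,ds+O(\varrho^{2k+1}).
$$

Hence $\Omega_k(B+h,0)=\Omega_k(B,0)+\mathcal Lh$, where $\mathcal L$ is linear and $GL_d$-equivariant.

Restrict $\mathcal L$ to the summand $\mathbb S_{(2k-2,2)}$, which is defined over the reals. Its highest weight vector is $x_1^{2k-4}(x_1w_2-x_2w_1)^2$. For this $h$, the integral's term of bidegree $(k,k)$ is a positive multiple of

$$
F=\Delta^2(x_1y_1)^{k-2},\qquad\Delta=x_1y_2-x_2y_1 .
$$

The highest weight vector of $S$ is $\Delta^{k-1}y_1$. For $k=2$, we have $\partial_{x_2}F=-2\Delta y_1$. For $k=3$, we have $\langle\partial_{x_1}F,\Delta^2y_1\rangle=\|F\|^2>0$. Thus $\mathcal Lh\ne0$. By Schur's lemma, the restriction of $\mathcal L$ is an isomorphism onto a submodule $W\subset S^d$.

**Step 2: Intersections with $W$.** For every subspace $Y\subset S$, we claim

$$
\dim(W\cap Y^d)\le\frac{\dim W}{\dim S}\,\dim Y. \tag{8}
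$$

Let $\Pi_W$ and $\Pi_Y$ be the orthogonal projectors. The partial trace of $\Pi_W$ over $\mathcal P_{1,0}$ commutes with $U(d)$. As $S$ is irreducible, it equals $(\dim W/\dim S)I$. The right side of (8) is therefore $\operatorname{tr}\big(\Pi_W(I\otimes\Pi_Y)\Pi_W\big)$. This operator is positive semidefinite and is the identity on $W\cap Y^d$, which proves (8).

**Step 3: The closed set.** Enlarging $H$ if necessary, assume $\dim H=n_0$. Let $r\le n_0N_{k-1}$ be the generic, and thus maximal, dimension of $Y_H$. Let $\mathcal Y$ be the Zariski closure in $\operatorname{Gr}(r,S)$ of the spaces $Y_H$ of that dimension. Then $\dim\mathcal Y\le n_0(N_k-n_0)$.

Every $Y_H$ is contained in a member of $\mathcal Y$, as one sees by approaching $H$ through generic subspaces and taking a convergent subsequence. Set

$$
X_k=\bigcup_{Y\in\mathcal Y}Y^d .
$$

This set is Zariski closed because $\mathcal Y$ is projective. Each $Y^d$ meets the affine space $\Omega_k(B,0)+W$ in the empty set or a translate of $W\cap Y^d$. By (8),

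$$
\dim\big(X_k\cap(\Omega_k(B,0)+W)\big)\le n_0\Big(N_k+N_{k-1}\frac{\dim W}{\dim S}-n_0\Big). \tag{9}
$$

**Step 4: Counting.** The hook-content formula [15] gives

| $k$ | $\dim W$ | $\dim W/\dim S$ |
|---|---|---|
| 2 | $d^2(d^2-1)/12$ | $d/4$ |
| 3 | $d^2(d^2-1)(d+2)(d+3)/80$ | $3(d+3)/10$ |

The right side of (9) increases with $n_0$ up to $d^2/9$ and $d^3/22$, respectively. For $k=2$, it is at most $\frac{23}{324}d^4+\frac1{18}d^3$, which is less than $\dim W$ for $d\ge9$. For $k=3$ and $d\ge3$, it is at most

$$
\frac{179}{14520}d^6+\frac{d^5}{20}+\frac{47}{1320}d^4
<\frac{d^6+4d^5+5d^4}{80}
\le\frac{d^6+5d^5+5d^4-5d^3-6d^2}{80}=\dim W .
$$

So $X_k$ meets the affine space in a proper algebraic subset. Arbitrarily small real $h$ therefore give $\Omega_k(B+h,0)\notin X_k$. Multiplying $h$ by a fixed cutoff that equals one near the origin preserves positive definiteness for small $h$, which proves density. Openness holds because $X_k$ is closed and $\Omega_k(B,0)$ depends continuously on a finite jet of $B$. ∎

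### C.2 Proof of Theorem 4

For $d=2$ there is no such model, so let $d\ge3$. Put $P=D\Psi\circ\Phi$. For $j\le3$, the derivative $\partial_t^j\hat q(0)$ is a polynomial in $v$ of degree at most $j$. Since $\ddot z(0)$ and $\dddot z(0)$ are affine in $v$, its part of degree $j$ is

$$
E_j(x;v)=D^j\Psi(\Phi(x))[D\Phi\,v,\dots,D\Phi\,v].
$$

Let $K_j(x;v)=P\,D^j\Phi(x)[v,\dots,v]$ and $\partial=v\cdot\partial_x$. With $V=D^2\Psi[D\Phi\,v,D^2\Phi[v,v]]$, the chain rule gives

$$
\partial E_1=E_2+K_2,\qquad\partial E_2=E_3+2V,\qquad\partial K_2=V+K_3 .
$$

Eliminating $V$ yields linear identities that do not depend on the model:

$$
K_1=E_1,\qquad K_2=\partial E_1-E_2,\qquad K_3=\partial^2E_1-\tfrac32\partial E_2+\tfrac12E_3 . \tag{10}
$$

For the plant, the corresponding leading parts are $v$, $-\Gamma(v,v)$ and $-\partial\Gamma(v,v)+2\Gamma(v,\Gamma(v,v))$. Substituting them in (10) gives

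$$
v,\qquad\Gamma(v,v),\qquad\partial\Gamma(v,v)+\Gamma(v,\Gamma(v,v)).
$$

Inverting the Taylor series of $\exp_x$ shows that these are the first three derivatives of $s\mapsto\log_x(x+sv)$ at zero.

Let $\delta$ be the error in the theorem. It bounds, up to a constant, the errors in $E_j$ and its $x$-derivatives through order $5-j$. By (10), the same holds for $K_j$. Since $\pi$ annihilates terms of order $|y-x|^4$, the tensor

$$
\widehat\Omega=-\pi\big[B(x)P(x)(\Phi(y)-\Phi(x))\big],
$$

taken componentwise at the origin, satisfies $|\widehat\Omega-\Omega_3(B,0)|\le C\delta$. The constant $C$ does not depend on the model. Also $\widehat\Omega\in Y_H^d\subset X_3$, where $H$ is spanned by the cubic Taylor terms of the encoder. Therefore

$$
\delta\ge C^{-1}\operatorname{dist}\big(\Omega_3(B,0),X_3\big)>0. \qquad∎
$$
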